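\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Max}{Max}

\title{The reduction of convex qualitative games without transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterated elimination of strictly dominated strategies (IESDS) in qualitative games whose preferences may have cycles. The strategy sets are compact and convex, and the preferences are irreflexive, convex and have open graphs. We replace transitivity by a form of the weak axiom of revealed preference: in a convex set of strategies, every maximal element is preferred to every non-maximal one. Under this property the maximal reduction is unique, nonempty and compact, and it has the same maximal elements as the initial game. The property is also necessary for order independence in all convex subgames, provided that segments have unique maximal elements, or that the preferences are given by skew-symmetric polynomials which are concave in the first argument.
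\end{abstract}

\section{INTRODUCTION}

Gale and Mas-Colell [9] and Shafer and Sonnenschein [17] showed that equilibrium theory can do without transitive preferences if convexity is assumed. Shafer [16] developed a theory of demand on a similar basis. We ask whether convexity can play the same role for the iterated elimination of strictly dominated strategies (IESDS).

In an infinite game the outcome of IESDS may depend on the order of elimination. Dufwenberg and Stegeman [6] proved that it does not when strategy sets are compact and payoffs are continuous. Their key lemma says that a dominated strategy has an undominated dominator, and its proof uses transitivity. Apt [1] turned this statement into an abstract condition $C$, and also considered a weaker condition $D$. Further abstract criteria are due to Apt [2], Luo, Qian and Qu [12] and Manili [13]. Chen, Long and Luo [4] showed that the order never matters if strategies already removed may still serve as dominators. Crescenzi [5] characterized the games with payoff functions in which this procedure agrees with the usual one.

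Patriche [15] carried IESDS over to qualitative games. Her proofs use maximal element theorems that were designed for non-ordered preferences. However, her results on majorized correspondences also assume a \emph{property $T$}, which implies transitivity. It is therefore natural to ask what happens when dominance has cycles. One can no longer pass from a dominator to a better dominator, because the second strategy need not dominate the original one.

Convexity alone is not enough, as rock--paper--scissors preferences show. We add a condition on triangles, \emph{property $W$}, which is a form of the weak axiom of revealed preference. It holds for all payoff functions, and also for Shafer's nontransitive preferences given by strictly concave comparison functions. For continuous convex games (Definition 1) with any set of players, we prove the following.

\begin{itemize}
\item Under property $W$, the three usual types of reduction have one and the same maximal reduction. It is nonempty and compact, and maximal elements are preserved (Theorems 3 and 4).
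\item Under a regularity assumption on ties (Definition 6), property $W$ is \emph{equivalent} to order independence in all convex subgames. It suffices to test the subgames in which a single player chooses from a set of dimension at most two (Theorem 5).
\item For skew-symmetric bilinear preferences, order independence in all convex subgames holds exactly when the preferences are weak orders. It always holds after the addition of a continuous strictly concave term, however small (Corollary 2).
\end{itemize}

The first result cannot be obtained by verifying Apt's conditions, since under its hypotheses both $C$ and $D$ may fail during the elimination (Example 4). We prove a substitute for $C$ by a fixed point argument (Theorem 2). Our results complement those of [15], which allow weaker continuity and some incomplete transitive preferences that lack property $W$.

Section 2 introduces the games and property $W$. Section 3 begins with the reductions and three examples, continues with the sufficiency theorems, and ends with the converse. Section 4 contains final remarks.

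\section{PRELIMINARIES AND NOTATIONS}

\subsection{CORRESPONDENCES AND MAXIMAL ELEMENTS}

All vector spaces are real Hausdorff topological vector spaces. We write $\co A$ and $\cl A$ for the convex hull and the closure of $A$, and $[x,y]$, $(x,y]$, $(x,y)$ for segments. Given $P:K\to 2^K$, we read $y\in P(x)$ as ``$y$ is preferred to $x$''. The set of \emph{maximal elements} of $C\subseteq K$ is
\[
\Max(P,C)=\{z\in C: P(z)\cap C=\emptyset\}.
\]
The \emph{lower sections} of $P$ are the sets $P^{-1}(y)=\{x:y\in P(x)\}$. We use the following form of the Fan--Browder theorem.

\begin{theorem}[Yannelis and Prabhakar {[18]}]
Let $K$ be a nonempty compact convex set. Let $\Phi:K\to2^K$ have open lower sections and satisfy $z\notin\co\Phi(z)$ for each $z\in K$. Then $\Phi(z)=\emptyset$ for some $z\in K$.
\end{theorem}

\subsection{QUALITATIVE GAMES WITH PROPERTY $W$}

A \emph{qualitative game} is a family $G=(G_i,P_i)_{i\in I}$, where $I$ is a nonempty set and $P_i:\prod_jG_j\to2^{G_i}$. A profile $x^*$ is a \emph{maximal element} of $G$ if $P_i(x^*)=\emptyset$ for all $i$. We put $G_{-i}=\prod_{j\ne i}G_j$, which is a single point if there is only one player. For $s\in G_{-i}$, the \emph{section} $P_i^s:G_i\to2^{G_i}$ is given by $P_i^s(x)=P_i(x,s)$.

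\begin{definition}
$G$ is a \emph{continuous convex game} if, for each $i$, the set $G_i$ is nonempty, compact and convex, and:
\begin{itemize}
\item[(A1)] the graph of $P_i$ is open in $\big(\prod_jG_j\big)\times G_i$;
\item[(A2)] $P_i^s(x)$ is convex and does not contain $x$, for all $x$ and $s$;
\item[(A3)] $y\in P_i^s(x)$ implies $(x,y]\subseteq P_i^s(x)$.
\end{itemize}
\end{definition}

Property $T$ of [15] asks for correspondences $Q_i^s\supseteq P_i^s$ such that $y\in P_i^s(x)$ implies $Q_i^s(y)\subseteq P_i^s(x)$. It makes every section transitive. We use the following property instead.

\begin{definition}
A correspondence $P:K\to2^K$ on a convex set has \emph{property $W$} if, for all $x,y,z\in K$,
\[
y\in P(x)\ \text{ and }\ z\notin P(x)\quad\Longrightarrow\quad P(z)\cap\co\{x,y,z\}\neq\emptyset .
\]
A game has property $W$ if all its sections have it.
\end{definition}

An equivalent formulation is that, in every convex $C\subseteq K$, each maximal element is preferred to each non-maximal element. Indeed, a violation of either statement gives a violation of the other, with $C=\co\{x,y,z\}$ in one direction and $y\in P(x)\cap C$ in the other. In particular, the choice rule $C\mapsto\Max(P,C)$ satisfies the weak axiom of revealed preference on convex sets. For the connection between that axiom and nontransitive preferences, see Kihlstrom, Mas-Colell and Sonnenschein [11].

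If the conclusion in Definition 2 is strengthened to $y\in P(z)$, we obtain \emph{negative transitivity}. An asymmetric and negatively transitive relation is called a \emph{weak order}.

\begin{example}
Preferences generated by payoff functions are weak orders, so they have property $W$. If the strategy sets are compact and convex and the payoffs are continuous and concave in the player's own strategy, the game is continuous and convex.
\end{example}

Our nontransitive examples use the representation of Shafer [16].

\begin{definition}
$G$ is a \emph{comparison game} if each $G_i$ is nonempty, compact and convex and $P_i^s(x)=\{y:\varphi_i(y,x;s)>0\}$. Here $\varphi_i:G_i\times G_i\times G_{-i}\to\mathbb R$ is continuous, concave in its first argument, and satisfies $\varphi_i(y,x;s)=-\varphi_i(x,y;s)$.
\end{definition}

\begin{lemma}
A comparison game is continuous and convex. If $\varphi_i(\cdot,x;s)$ is strictly concave for every $x$, then $P_i^s$ has property $W$.
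\end{lemma}

\begin{proof}
Conditions (A1)--(A3) follow from continuity, concavity and $\varphi_i(x,x;s)=0$. Let $y\in P_i^s(x)$ and $z\notin P_i^s(x)$. If $z=x$, then $y\in P_i^s(z)$. If $z\ne x$, strict concavity gives
$\varphi_i(\tfrac{x+z}2,z;s)>\tfrac12\varphi_i(x,z;s)\ge0$, so $\tfrac{x+z}2\in P_i^s(z)$.
\end{proof}

\begin{example}
Let one player choose from $[-1,1]^2$, with
\[
\varphi(y,x)=\det(x,y)+|x|^2-|y|^2 .
\]
Property $W$ holds by Lemma 1. In the list $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, $(1,0)$, each point is preferred to the preceding one. Thus property $T$ fails for every choice of $Q$.
\end{example}

\section{GAME REDUCTION}

\subsection{DEFINITIONS}

A \emph{paring} of $G$ is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. We regard it as a game with preferences $P_i(\cdot)\cap H_i$. Inclusions and intersections of parings are taken componentwise. A paring is \emph{nonempty}, or \emph{compact}, if all its components are. For $x,y\in G_i$ we write $y\succ_Hx$, and say that $y$ \emph{dominates $x$ given $H$}, if $H_{-i}\ne\emptyset$ and $y\in P_i^s(x)$ for every $s\in H_{-i}$.

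\begin{definition}
Let $H'\subseteq H$ be parings. Suppose that for every $i$ and every $x\in H_i\setminus H_i'$ there is $y\in G_i$ with $y\succ_Hx$. Then we write $H\rightarrowtail H'$. If $y$ can always be chosen in $H_i$, we write $H\to H'$. If it can always be chosen in $H_i'$, we write $H\Rightarrow H'$.
\end{definition}

These reductions go back, respectively, to Milgrom and Roberts [14], Dufwenberg and Stegeman [6], and Gilboa, Kalai and Zemel [10]. Every $\Rightarrow$ step is a $\to$ step, and every $\to$ step is a $\rightarrowtail$ step.

\begin{definition}
We write $G\to^*H$ if there are an ordinal $\lambda$ and parings $(R^t)_{t\le\lambda}$ such that $R^0=G$, $R^\lambda=H$, $R^t\to R^{t+1}$ for $t<\lambda$, and $R^t=\bigcap_{r<t}R^r$ at limit ordinals. Such an $H$ is a \emph{maximal $(\to^*)$-reduction} if $H\to H'$ implies $H'=H$. The definitions for $\Rightarrow$ and $\rightarrowtail$ are analogous. The game is \emph{order independent} if it has exactly one maximal $(\to^*)$-reduction.
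\end{definition}

\begin{remark}
The symbols are those of [15], but the conventions are the customary ones, as in [5]. Dominance is always tested against the paring that is being reduced. A step need not be \emph{fast}, that is, it need not remove all dominated strategies. Sequences may be transfinite.
\end{remark}

Apt's conditions take the following form for a sequence $(R^t)$, see [15]. Condition $C(t)$ says that every strategy dominated given $R^t$ has a dominator which is itself undominated given $R^t$. Condition $D(t)$ says that every such strategy has a dominator which belongs to $R^t$.

\subsection{THE PROBLEM OF ORDER INDEPENDENCE WITHOUT TRANSITIVITY}

We first check that property $T$ cannot simply be omitted.

\begin{example}
One player chooses from the probability simplex in $\mathbb R^3$, with
\[
\varphi(y,x)=y^{\top}Ax,\qquad A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
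\]
A point $x$ is maximal exactly when $Ax\le0$. The coordinates of $Ax$ have sum zero, so the barycenter $m$ is the only maximal element. Since $m^\top A=0$, it is preferred to no point. Hence $\{m\}$ and all the sets $\{m,x\}$ are maximal $(\to^*)$-reductions, each reached in one step.

With $Q$ constantly equal to the simplex, this game satisfies every hypothesis of [15, Corollary 3] except property $T$. Moreover,
\[
\varphi\big(a+t(b-a),\,a+t'(b-a)\big)=(t-t')\varphi(b,a),
\]
so the preference has a linear utility function on each segment. The failure cannot be detected in dimension one.
\end{example}

Under property $W$, Apt's conditions may still fail.

\begin{example}
Let $G_1=[-1,1]^2$, $G_2=[0,1]$ and $p=(1,0)$. Player 2 has the payoff $s\in G_2$, and player 1 has the comparison function
\[
\varphi_1(y,x;s)=s\det(x,y)+s^2\big(|x-p|^2-|y-p|^2\big).
\]
This is a continuous convex game with property $W$: Lemma 1 applies for $s>0$, and $P_1^0$ has empty values. Removing $s=0$ gives $G\to R^1=(G_1,(0,1])$. For player 1, $y\succ_{R^1}x$ means that
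\[
\det(x,y)+s\big(|x-p|^2-|y-p|^2\big)>0\quad\text{for all }s\in(0,1].
\]
Let $a=(-1,0)$ and $L=[-1,1]\times[-1,0]$. Letting $s\to0$, we see that every dominator $y$ of $a$ satisfies $\det(a,y)\ge0$, that is, $y\in L$. On the other hand, all points of $L$ are dominated. Indeed, $\det(x,p)\ge0$ on $L$, so $p$ dominates every other point of $L$, including $a$. The point $p$ is dominated by $(1,\frac12)$, because $\frac12-\frac s4>0$. Thus $C(1)$ fails.

We also have $R^1\to R^2=\big((G_1\setminus L)\cup\{a\},(0,1]\big)$. Now $a$ is dominated by $p$, but by no remaining strategy, so $D(2)$ fails. In particular, a strategy that could be removed by $\to$ at one stage cannot be removed at the next.
\end{example}

This cannot happen in a compact game with continuous payoffs [5, Proposition 1]. The game is nevertheless order independent, by Theorem 3. An order independent game with discontinuous payoffs in which $C$ fails is given in [5, Example 1].

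For transitive preferences, the uniqueness results of [6] and [15] need no continuity in the opponents' strategies. Here the situation is different.

\begin{example}
In Example 4, let $P_2$ have empty values and replace $P_1^0$ by $P_1^1$. Every section has an open graph and satisfies (A2), (A3) and $W$. Player 2 never loses a strategy, and dominance for player 1 is the relation $\succ_{R^1}$ above. The set $V$ of undominated strategies is nonempty, by Theorem 1 applied to $P_1^1$, and it is disjoint from $L$. Hence $(V,G_2)$ and $(V\cup\{a\},G_2)$ are different nonempty maximal $(\to^*)$-reductions.
\end{example}

\subsection{A SUBSTITUTE FOR CONDITION $C(t)$}

In this subsection $G$ is a continuous convex game and a player $i$ is fixed. We write $K=G_i$ and $P^s=P_i^s$. The set
\[
\Omega=\{(c,z,s)\in K\times K\times G_{-i}:P^s(z)\cap[c,z]\ne\emptyset\}
\]
describes when $z$ can be improved against $s$ by a move towards $c$. It is open, because it is the union over $\lambda\in[0,1]$ of the sets $\{(c,z,s):z+\lambda(c-z)\in P^s(z)\}$, which are open by (A1).

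The first lemma finds an undominated strategy which cannot be improved in the direction of a given point. The argument is in the spirit of the Leray--Schauder boundary condition. Fixed point methods for finding undominated outcomes without transitivity are familiar from the theory of the core, see Border [3].

\begin{lemma}
Let $F\subseteq G_{-i}$ be finite and nonempty, and let $c\in K$. There is $z\in K$ such that $\bigcap_{s\in F}P^s(z)=\emptyset$ and $(c,z,s)\notin\Omega$ for every $s\in F$.
\end{lemma}

\begin{proof}
Put $E(z)=\bigcap_{s\in F}P^s(z)$, and let $B$ be the open set of those $z$ for which $(c,z,s)\in\Omega$ for some $s\in F$. Define $\Phi(z)=E(z)\cup\{c\}$ for $z\in B$, and $\Phi(z)=E(z)$ otherwise. The lower sections of $\Phi$ are open.

We check that $z\notin\co\Phi(z)$. For $z\notin B$ this follows from (A2). For $z\in B$, choose $s\in F$ and $v\in P^s(z)\cap[c,z]$. Since $v\ne z$, we have $c\ne z$. Suppose that $z\in\co\Phi(z)$. As $E(z)$ is convex, $z\in[c,w]$ for some $w\in E(z)$. Then $z\in[v,w]\subseteq P^s(z)$, contrary to (A2).

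Theorem 1 gives $z$ with $\Phi(z)=\emptyset$. This means that $E(z)=\emptyset$ and $z\notin B$.
\end{proof}

We now choose $c$ so that the second conclusion of Lemma 2 forces $z$ to be preferred to a given strategy $x$. This is where property $W$ enters.

\begin{lemma}
Assume property $W$. Let $S\subseteq G_{-i}$ be nonempty and compact, and let $y\in P^s(x)$ for all $s\in S$. There is $c\in(x,y]$ such that, for all $z\in K$ and $s\in S$,
\[
z\notin P^s(x)\quad\Longrightarrow\quad(c,z,s)\in\Omega .
\]
\end{lemma}

\begin{proof}
The set $Z=\{(z,s)\in K\times S:z\notin P^s(x)\}$ is compact by (A1). Put $y_t=(1-t)x+ty$. For $(z,s)\in Z$ let
\[
J(z,s)=\{t\in[0,1]:(y_t,z,s)\in\Omega\},
\]
which is open in $[0,1]$.

The set $J(z,s)$ is an interval. Let $t_0,t_1$ belong to it, and choose $\lambda_k\in(0,1]$ with $v_k=z+\lambda_k(y_{t_k}-z)\in P^s(z)$ for $k=0,1$. For $\theta\in[0,1]$, the point $(1-\theta)v_0+\theta v_1$ lies in $P^s(z)$ and equals $z+\lambda(y_t-z)$, where
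\[
\lambda=(1-\theta)\lambda_0+\theta\lambda_1,\qquad
t=\frac{(1-\theta)\lambda_0t_0+\theta\lambda_1t_1}{\lambda}.
\]
As $\theta$ varies, $t$ takes every value between $t_0$ and $t_1$.

The set $J(z,s)$ meets $[0,\varepsilon]$ for every $\varepsilon\in(0,1]$. Indeed, $y_\varepsilon\in P^s(x)$ by (A3), while $z\notin P^s(x)$. By property $W$, the set $P^s(z)$ meets
\[
\co\{x,y_\varepsilon,z\}=\bigcup_{0\le t\le\varepsilon}[y_t,z].
\]

It follows that $J(z,s)$ contains a positive number, and that with each positive $t$ it contains $(0,t]$. So the relatively open sets $Z_t=\{(z,s)\in Z:t\in J(z,s)\}$, $t\in(0,1]$, cover $Z$ and grow as $t$ decreases. By compactness, $Z_t=Z$ for some $t>0$. Take $c=y_t$.
\end{proof}

\begin{theorem}
Let $G$ be a continuous convex game with property $W$. Let $A\subseteq G_{-i}$ be nonempty, and suppose that $y\in P_i^s(x)$ for all $s\in\cl A$. Then there is $z\in G_i$ such that:

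a) $z\in P_i^s(x)$ for all $s\in\cl A$;

b) $\bigcap_{s\in F}P_i^s(z)=\emptyset$ for some nonempty finite set $F\subseteq A$.
\end{theorem}

\begin{proof}
Take $c$ and $Z$ from Lemma 3 and its proof, with $S=\cl A$. Let $N$ be the projection of $Z$ on $K$. It is compact, contains $x$, and consists of the points that violate a).

If $z\in N$, then $(c,z,s)\in\Omega$ for some $s\in\cl A$. Since $\Omega$ is open, the same is true for some $s\in A$. Hence the open sets $B_s=\{z:(c,z,s)\in\Omega\}$, $s\in A$, cover $N$. Choose a finite $F\subseteq A$ with $N\subseteq\bigcup_{s\in F}B_s$. Lemma 2 gives a point $z$ which satisfies b) and lies in no $B_s$ with $s\in F$. Thus $z\notin N$, which is a).
\end{proof}

In particular, $C(t)$ holds whenever $R^t$ is compact. For other parings, it matters that $F$ lies in $A$ itself and not merely in its closure.

\subsection{THE MAIN RESULTS}

For a nonempty paring $H$, define the paring $U(H)$ by
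\[
U_i(H)=\{x\in G_i:\text{there is no }y\in G_i\text{ with }y\succ_Hx\}.
\]
If $H\subseteq H'$, then $U(H)\subseteq U(H')$. Put $G^0=G$, $G^{n+1}=U(G^n)$ and $M=\bigcap_nG^n$. The next lemma repeats arguments from [1], [4] and [6] which do not depend on transitivity.

\begin{lemma}
Let $G$ be a continuous convex game.

a) The parings $G^n$ are decreasing, nonempty and compact. The paring $M$ is nonempty and compact, and $U(M)=M$.

b) If $G\rightarrowtail^*H$, then $M\subseteq H$ and $U(H)\subseteq H$.
\end{lemma}

\begin{proof}
a) Let $H$ be nonempty and compact. For $s\in H_{-i}$, the set $U_i(H)$ contains $\Max(P_i^s,G_i)$, which is nonempty by Theorem 1. If $y\succ_Hx$, then the open set $P_i^{-1}(y)$ contains $\{x\}\times H_{-i}$. By compactness of $H_{-i}$, $y$ dominates a whole neighborhood of $x$. So $U_i(H)$ is closed. Induction and the monotonicity of $U$ now give the assertions about $G^n$, and therefore $M$ is nonempty and compact.

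We have $U(M)\subseteq U(G^n)=G^{n+1}$ for all $n$, so $U(M)\subseteq M$. Conversely, let $y\succ_Mx$. The open set $\{s:y\in P_i^s(x)\}$ contains the intersection $M_{-i}$ of the decreasing compact sets $G^n_{-i}$. Hence it contains one of them. Then $x\notin G_i^{n+1}$, and so $x\notin M_i$.

b) Let $(R^t)$ lead from $G$ to $H$. The step from $R^t$ removes no element of $U(R^t)$. If $M\subseteq R^t$, then $M=U(M)\subseteq U(R^t)$, and so $M\subseteq R^{t+1}$. Transfinite induction gives $M\subseteq H$. In particular, $H$ is nonempty. Since $U(H)\subseteq U(R^t)$ for every $t$, no element of $U(H)$ is ever removed.
\end{proof}

\begin{theorem}
Let $G$ be a continuous convex game with property $W$. Then:

a) $G^n\Rightarrow G^{n+1}$ for every $n$, so fast elimination reaches the nonempty compact paring $M$ in at most $\omega$ steps;

b) $M$ is the unique maximal reduction of $G$ for each of $\to^*$, $\Rightarrow^*$ and $\rightarrowtail^*$.
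\end{theorem}

\begin{proof}
a) Let $x\in G_i^n\setminus G_i^{n+1}$. Then $x$ is dominated given $G^n$. Theorem 2, applied to the closed set $A=G^n_{-i}$, gives a dominator of $x$ in $U_i(G^n)=G_i^{n+1}$.

b) By a), $M$ is a reduction of each of the three types. It is maximal because $U(M)=M$.

Let $H$ be any maximal reduction of one of these types. By Lemma 4, $M\subseteq H$ and $U(H)\subseteq H$. There are no $x,z\in H_i$ with $z\succ_Hx$. Otherwise $z\ne x$, and removing $x$ alone would be a step of all three types.

We show by induction that $H\subseteq G^n$ for every $n$. This is clear for $n=0$. Assume that $H\subseteq G^n$, and suppose that $x\in H_i\setminus G_i^{n+1}$. There is $y$ such that $y\in P_i^s(x)$ for all $s\in G^n_{-i}$. Since $G^n_{-i}$ is closed, it contains $\cl H_{-i}$. Apply Theorem 2 with $A=H_{-i}$. Its part a) gives $z\succ_Hx$, and its part b) gives $z\in U_i(H)\subseteq H_i$. This is a contradiction. Hence $H\subseteq G^{n+1}$, and finally $H=M$.
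\end{proof}

Together with Lemma 1, this gives the following result, which needs no assumption on cycles.

\begin{corollary}
Let $G$ be a comparison game in which every $\varphi_i$ is strictly concave in its first argument. Then $G$ has a unique maximal reduction, common to the three types, and it is nonempty and compact.
\end{corollary}

\subsection{MAXIMAL ELEMENTS OF THE REDUCED GAMES}

In Example 3 the elimination can turn any strategy into a maximal element. Property $W$ excludes this at every stage.

\begin{theorem}
Let $G$ be a continuous convex game with property $W$. If $G\rightarrowtail^*H$, and in particular if $G\to^*H$ or $G\Rightarrow^*H$, then $G$ and $H$ have the same maximal elements.
\end{theorem}

\begin{proof}
Let $x^*$ be a maximal element of $G$. As long as all its coordinates are present, none of them is dominated. By transfinite induction $x^*\in\prod_iH_i$, and it is clearly a maximal element of $H$.

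Conversely, let $x^*$ be a maximal element of $H$, and suppose that $P_i(x^*)\ne\emptyset$. Theorem 2 with $A=\{x^*_{-i}\}$ gives $z\in P_i(x^*)$ such that $P_i(z,x^*_{-i})=\emptyset$. Since $x^*_{-i}\in H_{-i}$, we have $z\in U_i(H)$, and so $z\in H_i$ by Lemma 4. This contradicts $P_i(x^*)\cap H_i=\emptyset$.
\end{proof}

\subsection{THE NECESSITY OF PROPERTY $W$}

A \emph{convex subgame} of $G$ is a nonempty compact paring with convex components, regarded as a new initial game. It inherits (A1)--(A3), and also property $W$ if $G$ has it. The subgame is \emph{planar} if one component has dimension at most two and all the others are single points.

The converse of Theorem 3 requires an assumption on ties. We call a segment $L$ \emph{flat} for $P$ if $\Max(P,L)=L$.

\begin{definition}
A correspondence $P:K\to2^K$ is \emph{regular} if at least one of the following conditions holds:
\begin{itemize}
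\item[(R1)] no segment has two distinct maximal elements;
\item[(R2)] the sets $Q(y)=\{x\in K:y\notin P(x)\}$ are convex, and every segment with two distinct maximal elements is flat.
\end{itemize}
\end{definition}

If the sets $Q(y)$ are convex, then so is $\Max(P,C)=C\cap\bigcap_{y\in C}Q(y)$, for every convex $C$.

\begin{example}
In a comparison game, $Q(y)=\{x:\varphi_i(x,y;s)\ge0\}$ is convex. Suppose that $G_i$ is finite dimensional and that $\varphi_i(\cdot,\cdot;s)$ is a polynomial. If $a\ne b$ are maximal in a segment $L$, then so are all points of $[a,b]$. By skew-symmetry, $\varphi_i(\cdot,\cdot;s)$ vanishes on $[a,b]\times[a,b]$, and hence on $L\times L$. Thus $P_i^s$ satisfies (R2).
\end{example}

\begin{theorem}
Let $G$ be a continuous convex game whose sections are regular. The following statements are equivalent:

i) $G$ has property $W$;

ii) every convex subgame is order independent;

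iii) every convex subgame has the same maximal elements as each of its $(\to^*)$-reductions.

\noindent The equivalence remains true if only planar subgames are considered in ii) or iii).
\end{theorem}

\begin{proof}
Theorems 3 and 4 show that i) implies ii) and iii). Assume that ii) or iii) holds for planar subgames. Fix a section $P=P_i^s$, and write $\Max C$ for $\Max(P,C)$.

1) We first prove the following statement.
\begin{itemize}
\item[$(*)$] If $C\subseteq G_i$ is compact, convex and of dimension at most two, and $x\in C\setminus\Max C$, then $P(x)$ meets $\Max C$.
\end{itemize}
Consider the planar subgame in which $i$ chooses from $C$ and the others play $s$. If $(*)$ fails at $x$, then the strategy sets $\Max C$ and $\Max C\cup\{x\}$ define two maximal reductions, each reached in one step. The second has the new maximal element $(x,s)$. This contradicts ii) as well as iii).

2) Suppose that $W$ fails. Then there are $x,y,z$ with $y\in P(x)$, $z\notin P(x)$ and $z\in\Max\Delta$, where $\Delta=\co\{x,y,z\}$. Clearly $z\ne x$. If $z$ were the only maximal element of $[x,z]$, then $(*)$ would give $z\in P(x)$. So (R1) fails, (R2) holds, and $[x,z]$ is flat.

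If $\Delta$ were a segment, all points of $(x,z)$ would be maximal in $\Delta$ by (A3). Then $\Delta$ would be flat, although $y\in P(x)$. Thus $\Delta$ is a nondegenerate triangle. From now on, interiors and neighborhoods refer to its plane.

3) Put $y_t=(1-t)x+ty$ and $\Delta_t=\co\{x,y_t,z\}$. We claim that $\Max\Delta$ meets the interior of $\Delta_t$ for every $t\in(0,1]$.

Choose affine coordinates $(\alpha,\beta)$ in which $x=(1,0)$, $z=(0,1)$ and $y_t=(1,1)$. For $r>1$ let
\[
C=\{(\alpha,\beta)\in\Delta_t:\alpha^r+\beta^r\le1\}.
\]
This compact convex set contains $[x,z]$ and the point $(2^{-1/r},2^{-1/r})$. As $r\to\infty$, that point tends to $y_t$, which belongs to $P(x)$ by (A3). We may therefore fix $r$ so that $x\notin\Max C$. By $(*)$ there is $z'\in P(x)\cap\Max C$. It is not on $[x,z]$, because that segment is flat.

The set $\Max C$ is convex and contains $z$, so it contains $m=(z+z')/2$. The coordinates of $m$ satisfy $\alpha+\beta>1$ and, by strict convexity, $\alpha^r+\beta^r<1$. Hence $m$ is interior to $C$, and so to $\Delta_t$. If there were $w\in P(m)\cap\Delta$, then by (A3) the points of $(m,w]$ close to $m$ would lie in $P(m)\cap C$. Thus $m\in\Max\Delta$, which proves the claim.

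4) The set $\Max\Delta$ has nonempty interior. To see this, take a point $m$ from 3) with $t=1$. It lies on $[z,y_\tau]$ for some $\tau\in(0,1)$. A point $m'$ from 3) with $t=\tau$ is not on the line through $z$ and $m$. The convex set $\Max\Delta$ contains $\co\{z,m,m'\}$.

By (R2), every chord of $\Delta$ which meets the interior of $\Max\Delta$ is flat. Each interior point $q$ of $\Delta$ lies on two such chords with different directions. Both are contained in $Q(q)$. Since $Q(q)$ is convex, it contains a neighborhood of $q$.

On the other hand, (A1) gives interior points $x',y'$ of $\Delta$ with $y'\in P(x')$. The segment $[x',y']$ is not flat, so it has at most one maximal element. By $(*)$ it has exactly one, say $q$, and $q$ is preferred to every other point of the segment. Then $Q(q)\cap[x',y']=\{q\}$, which is impossible because $Q(q)$ contains a neighborhood of $q$.
\end{proof}

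We apply the theorem to the skew-symmetric bilinear preferences of Fishburn [7]. Games with such preferences were studied by Fishburn and Rosenthal [8].

\begin{corollary}
Let $G$ be a comparison game in which every $G_i$ is a finite dimensional probability simplex and every $\varphi_i(\cdot,\cdot;s)$ is bilinear.

a) All convex subgames of $G$ are order independent if and only if every section $P_i^s$ is a weak order.

b) Let $h_i:G_i\to\mathbb R$ be continuous and strictly concave, for instance any positive multiple of the entropy. Then all convex subgames of the game with comparison functions $\varphi_i(y,x;s)+h_i(y)-h_i(x)$ are order independent.
\end{corollary}

\begin{proof}
Part b) follows from Corollary 1. For a), Theorem 5 applies by Example 6. Weak orders have property $W$, and the sections are asymmetric. It remains to derive negative transitivity from $W$. Write $\varphi=\varphi_i(\cdot,\cdot;s)$, and let $\varphi(y,x)>0$ and $\varphi(x,z)\ge0$. We must show that $\varphi(y,z)>0$.

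Suppose first that $\varphi(x,z)=0$. By $W$, the linear function $\varphi(\cdot,z)$ is positive somewhere on $\co\{x,y,z\}$. It vanishes at $x$ and $z$, so it is positive at $y$.

Suppose now that $\varphi(x,z)>0$ and $\varphi(y,z)\le0$. Some $q\in(x,y]$ satisfies $\varphi(q,z)=0$, and $\varphi(q,x)>0$ by linearity. The first case, applied to $\varphi(x,z)>0$ and $\varphi(z,q)=0$, gives $\varphi(x,q)>0$. This contradicts skew-symmetry.
\end{proof}

\begin{remark}
Regularity cannot be dropped from Theorem 5. On $[0,1]^2$, let $y\in P(x)$ mean that both coordinates of $y$ are larger than those of $x$. This defines a continuous convex one-player game. Property $W$ fails for $x=(0,\frac12)$, $y=(\frac12,1)$ and $z=(1,0)$. Yet every convex subgame is order independent. If $y$ dominates $x$ in a compact set, then maximizing the sum of the coordinates over its points $w\ge y$ gives an undominated dominator of $x$, which is never removed.
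\end{remark}

\section{CONCLUDING REMARKS}

In continuous convex games, IESDS can be order independent even when dominance has cycles. It is enough that the strict preferences revealed by choice from triangles be actual preferences. For regular preferences this is exactly what order independence in all convex subgames requires, and the requirement can be tested on two-dimensional decision problems. We have not characterized order independence without regularity. In particular, we do not know whether subgames of some bounded dimension suffice as a test in that case.

\end{document}
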